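\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\To}{\rightrightarrows}

\title{Vanishing Kernel Regularization in the Proximal Point Algorithm:\\
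Convergence without Implementability\\ for Semialgebraic Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal step with a positive semidefinite metric may have no solution.
Li, Rockafellar and Sun showed that it is solvable from every point exactly
when a certain projected mapping is maximal monotone.  Giving the kernel a
positive weight that tends to zero restores solvability, but it removes the
uniform lower bound on which variable-metric theory rests.  We prove that
the components of the iterates orthogonal to the kernel nevertheless
converge for every semialgebraic maximal monotone mapping that has a zero.
No constraint qualification is needed, and the weights may vanish at any
speed.  The stepsizes must stay away from zero, the errors must be summable,
and the metrics must decrease up to summable factors while remaining
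uniformly well conditioned on the limiting kernel.

The limit is a zero of a canonical maximal extension of the projected
mapping.  It need not extend to a zero of the given mapping.  However, if
the weights vanish more slowly than every power of $1/k$ and the steps are
exact, the whole sequence converges to such a zero.  The two structural
hypotheses are sharp.  The convergence theorem holds for all mappings
definable in an o-minimal structure if and only if that structure is
polynomially bounded.  It fails for a semialgebraic mapping on $\RR^5$ if
the kernel condition number may grow, however slowly, as the weights
decrease.  As a consequence, regularized progressive decoupling converges
in its active components for solvable semialgebraic monotone linkage
problems with arbitrary brackets.
\end{abstract}

\section{Introduction}

Consider a maximal monotone mapping $T$ with a zero on a finite-dimensional
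Hilbert space $\HH$, and the proximal point algorithm (PPA)
\begin{equation}\label{eq:intro}
  0\in T(z^{k+1})+c_k^{-1}B_k(z^{k+1}-z^k).
\end{equation}
Its convergence is known in two regimes.  In the first, the operators $B_k$
are uniformly positive definite and vary in a summable manner
\cite{Rock76,PLS08,CV13,LST20,Rock23}.  In the second, they are positive
semidefinite with a common range $H_*$ and kernel $H_{**}$.  The steps
\eqref{eq:intro} may then be unsolvable, and some hypothesis has to exclude
this.  Ha \cite{Ha90} used a range condition.  Bredies, Chenchene, Lorenz
and Naldi \cite{BCLN22} used admissibility of the preconditioner; see
\cite{LMN23,XZ24} for later developments.  Li, Rockafellar and Sun
\cite{LRS26} identified the exact requirement.  The steps are
\emph{implementable}, that is, solvable from every point, if and only if
the projected mapping
\begin{equation}\label{eq:Tstar}
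  T_*(z_*):=\set{w_*\in H_*\mid (w_*,0)\in T(z_*,z_{**})
  \text{ for some }z_{**}\in H_{**}}
\end{equation}
is maximal monotone.  Under that condition they proved convergence of the
\emph{active} components $z_*^k$.  The condition is automatic for piecewise
polyhedral $T$ with a zero \cite{LRS26p}.  It already fails for
second-order cone models, as Example~\ref{ex:soc} below illustrates.

The obvious remedy is to add $\lambda_kP_{**}$ to the metric, where $P_{**}$
is the projection onto $H_{**}$, and to let $\lambda_k\downarrow0$.  Every
step then has a unique solution.  But the iteration now belongs to neither
regime, and the difficulty is real.  The kernel components $z^k_{**}$ may
run off to infinity.  A cluster point of $z_*^k$ need not be the projection
of a zero of $T$, so the usual Fej\'er argument cannot be applied to it.
Section~\ref{sec:sharp} exhibits a mapping on $\RR^3$ for which, with
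$c_k=1$ and $\lambda_k=4^{-k}$, the active components accumulate at every
point of a circle.

Our main result, Theorem~\ref{thm:main}, is that this never happens when
$T$ is semialgebraic.  The active components converge without
implementability, without boundedness of the solution set, and without any
condition on the speed at which $\lambda_k$ decreases.  The theorem covers
inexact steps.  It also covers nondiagonal metrics that decrease up to
summable factors and have bounded condition numbers on the limiting kernel.
Semialgebraic mappings include the optimality systems of second-order cone,
semidefinite and convex polynomial programs, and monotone linear
complementarity problems over these cones.  The limit is a zero of a
maximal monotone extension $\overline T_*$ of $T_*$, which equals $T_*$
precisely in the implementable case.  For exact steps and subpolynomially
vanishing weights, Theorem~\ref{thm:slow} gives more: the full sequence
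converges to a zero of $T$.

Our second main result determines how far this goes.  Among o-minimal
structures, the convergence theorem holds exactly in the polynomially
bounded ones (Theorem~\ref{thm:dichotomy}).  In addition, the bound on the
kernel condition numbers cannot be replaced by any bound that tends to
infinity as the weights vanish (Theorem~\ref{thm:balance}).

The proof of the main theorem has two parts.  First, the kernel components
stay close to the recession cone introduced in \cite{LRS26}.  This forces
their scaled sizes to be square summable over the dyadic scales of
$\lambda_k$.  Second, near a cluster point, the least residual attainable
with $\norm{z_{**}}\le R$ either vanishes for large $R$ or behaves like a
power $R^{-\gamma}$.  In the latter case, the lower bound on this residual
limits the time that the iterates can spend near the cluster point.  The
upper bound, used at the larger radius $sR$, shows that they cannot leave
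in so short a time.

Several ingredients have precedents.  The energy estimates are those of
variable-metric quasi-Fej\'er theory \cite{CV13}.  Comparing proximal
iterates with a path of approximate solutions goes back at least to
Cominetti \cite{Com97}.  O-minimality has been used to obtain limits of
regularization paths \cite{GP02,BGV15}.  The extension $\overline T_*$ is
modeled on the variational composition of Pennanen, Revalski and Th\'era
\cite{PRT03}.  Theorem~\ref{thm:slow} uses an error bound in the manner of
Borwein, Li and Tam \cite{BLT17}.  To our knowledge, no earlier result
gives convergence for degenerating metrics when the limiting steps are
unsolvable and $T$ is a general semialgebraic monotone mapping.

Section~\ref{sec:setting} sets up the iteration and constructs
$\overline T_*$.  Section~\ref{sec:kernel} estimates the kernel components,
and Section~\ref{sec:convergence} proves the convergence theorems.
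Section~\ref{sec:sharp} treats the sharpness of the hypotheses.
Section~\ref{sec:pda} gives the application to progressive decoupling, and
Section~\ref{sec:conclusion} closes with open questions.

\medskip

\noindent\textbf{Notation.}
Given an orthogonal splitting $\HH=H_*\oplus H_{**}$ with projections $P_*$
and $P_{**}$, we write points as $z=(x,y)$, where $x=z_*$ and $y=z_{**}$.
Values of $T$ are written $w=(w_*,w_{**})$.  Decorations carry over, so
$z^k=(x^k,y^k)$ and $\tilde z=(\tilde x,\tilde y)$.  Both $H_*$ and $H_{**}$
are regarded as subspaces of $\HH$.  For self-adjoint $G\succeq0$ we put
$\norm{u}_G:=\inner{Gu}{u}^{1/2}$.  For $G\succ0$, $\cond G$ is the ratio
of the largest eigenvalue to the smallest.  The letter $C$ stands for
positive constants that do not depend on the running indices.

\section{Degenerating metrics and the projected mapping}\label{sec:setting}

\subsection{The iteration and its energy estimates}

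We study the inexact form of \eqref{eq:intro} given by
\begin{equation}\label{eq:ppa}
  w^{k+1}\in T(z^{k+1}),\qquad
  c_kw^{k+1}=B_k(z^k-z^{k+1})+r^k,\qquad
  \norm{r^k}_{B_k^{-1}}\le\eps_k .
\end{equation}

\begin{assumption}\label{ass:basic}
The mapping $T:\HH\To\HH$ is maximal monotone and $\zer T\ne\emptyset$.
The operators $B_k$ are self-adjoint and positive definite, and
\[
  B_{k+1}\preceq(1+\alpha_k)B_k,\qquad \alpha_k\ge0,\qquad
  \sum_k\alpha_k<\infty,\qquad \inf_kc_k>0,\qquad \sum_k\eps_k<\infty .
\]
\end{assumption}

By Minty's theorem, each exact step has a unique solution.  Put
$\pi_k:=\prod_{i<k}(1+\alpha_i)$.  The operators $B_k/\pi_k$ are
nonincreasing, so $B_k$ converges to some $B_\infty\succeq0$.  The
splitting is always
\[
  H_*:=\rge B_\infty,\qquad H_{**}:=\ker B_\infty ,
\]
and $T_*$ is given by \eqref{eq:Tstar}.  Thus $\zer T_*=P_*(\zer T)$.  We
suppose that $H_{**}\ne\{0\}$, since the other case is classical.

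\begin{assumption}[Balanced kernel weights]\label{ass:balance}
The compressions $B_{k,**}:=P_{**}B_k|_{H_{**}}$ satisfy
$\sup_k\cond B_{k,**}<\infty$.
\end{assumption}

This is automatic when $\dim H_{**}=1$.  The basic model for both
assumptions is $B_k=A_k+\lambda_kP_{**}$.  Here $\lambda_k\downarrow0$ is
any positive nonincreasing sequence, and the $A_k$ are semidefinite metrics
with range $H_*$ and summable variation, as in \cite{LRS26}.

Dividing $B_k$, $c_k$ and $r^k$ by $\pi_k$ preserves the iterates and both
assumptions.  Translating $T$ is also harmless.  In the convergence proofs
we therefore assume that
\begin{equation}\label{eq:normal}
  \Delta_k:=B_k-B_{k+1}\succeq0,\qquad 0\in T(0).
\end{equation}
Define
\[
  a_k:=c_k\inner{w^{k+1}}{z^{k+1}}\ge0,\qquad
  W_{m,n}:=\sum_{k=m}^{n-1}c_kw^{k+1}\quad(m<n).
\]
Summing \eqref{eq:ppa} gives
\begin{equation}\label{eq:W}
  W_{m,n}=B_mz^m-B_nz^n-\sum_{k=m}^{n-1}\Delta_kz^{k+1}
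          +\sum_{k=m}^{n-1}r^k .
\end{equation}

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass:basic} and \eqref{eq:normal}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The numbers $\norm{z^k}_{B_k}$ and $\norm{z^{k+1}}_{B_k}$ are bounded,
and
\[
  \sum_k\Bigl(a_k+\norm{z^{k+1}-z^k}^2_{B_k}+\norm{z^{k+1}}^2_{\Delta_k}
  +\norm{w^{k+1}}^2_{B_k^{-1}}\Bigr)<\infty .
\]
\item The sequence $x^k$ is bounded, $x^{k+1}-x^k\to0$,
$\sum_k\norm{w^k}^2<\infty$, and $\inner{w^k}{z^k}\to0$.
\item The vectors $W_{m,n}$ are bounded, and
$\sup_{n>m}\norm{W_{m,n}-B_\infty(x^m-x^n)}\to0$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pair the equation in \eqref{eq:ppa} with $z^{k+1}$.  Since $a_k\ge0$, this
gives
\begin{equation}\label{eq:fejer}
  \norm{z^{k+1}}_{B_{k+1}}\le\norm{z^{k+1}}_{B_k}\le\norm{z^k}_{B_k}+\eps_k .
\end{equation}
It also gives the identity
\[
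  2a_k+\norm{z^{k+1}-z^k}_{B_k}^2+\norm{z^{k+1}}_{\Delta_k}^2
  =\norm{z^k}_{B_k}^2-\norm{z^{k+1}}_{B_{k+1}}^2+2\inner{r^k}{z^{k+1}},
\]
whose last term is at most $C\eps_k$.  Moreover,
$c_k\norm{w^{k+1}}_{B_k^{-1}}\le\norm{z^{k+1}-z^k}_{B_k}+\eps_k$.  This
proves (a).  Part (b) follows because $B_\infty\preceq B_k\preceq B_0$ and
$\inf_kc_k>0$.  For (c), insert into \eqref{eq:W} the bounds
\[
  \norm{(B_k-B_\infty)z^k}\le\norm{B_k-B_\infty}^{1/2}\norm{z^k}_{B_k},
  \qquad
  \Bigl\|\sum_{k=m}^{n-1}\Delta_kz^{k+1}\Bigr\|^2
  \le\norm{B_0}\sum_{k\ge m}\norm{z^{k+1}}_{\Delta_k}^2,
\]
and $\norm{r^k}\le\norm{B_0}^{1/2}\eps_k$.
\end{proof}

These estimates already settle the implementable case, with no further
hypothesis on $T$ or on the metrics.

\begin{proposition}\label{prop:implementable}
Under Assumption~\ref{ass:basic}, any two cluster points $p,p'$ of $x^k$
satisfy
\begin{equation}\label{eq:orth}
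  \inner{B_\infty(p-p')}{\tilde x}=0
  \qquad\forall\,\tilde x\in\cl(\zer T_*),
\end{equation}
in coordinates for which \eqref{eq:normal} holds.  If $T_*$ is maximal
monotone, then $x^k$ converges to a zero of $T_*$.
\end{proposition}

\begin{proof}
For $\tilde z\in\zer T$, monotonicity gives
$c_k\inner{w^{k+1}}{\tilde z}\le a_k$.  Summing and applying
Lemma~\ref{lem:energy} yields $\inner{B_\infty(p-p')}{\tilde x}\le0$.
Exchanging $p$ and $p'$ proves \eqref{eq:orth}.

Now let $(\tilde w_*,0)\in T(\tilde z)$.  Then
\[
  0\le\inner{w^k}{z^k}-\inner{w^k}{\tilde z}
      -\inner{\tilde w_*}{x^k-\tilde x}.
\]
By Lemma~\ref{lem:energy}(b), $(p,0)$ is monotonically related to
$\gph T_*$ for each cluster point $p$.  If $T_*$ is maximal, all cluster
points thus lie in $\zer T_*$.  Taking $\tilde x=p$ and $\tilde x=p'$ in
\eqref{eq:orth} shows that they coincide.
\end{proof}

\subsection{Definable mappings and a maximal extension}

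We identify $\HH$ with $\RR^n$.  An \emph{o-minimal structure} on the real
field is a family of subsets of the spaces $\RR^n$, called \emph{definable},
with three properties.  It contains the semialgebraic sets.  It is closed
under Boolean operations, products and coordinate projections.  Its members
in $\RR$ are finite unions of points and intervals.  A mapping is definable
if its graph is.  The structure is \emph{polynomially bounded} if each
definable $h:\RR\to\RR$ is $O(t^N)$ as $t\to+\infty$ for some $N$.  The
semialgebraic sets and the globally subanalytic sets are examples.

We use the following facts; see \cite[Section~4]{vdDM96} and
\cite{Mil94a,Mil94b}.
\begin{enumerate}[label=(D\arabic*)]
\item Sets and functions obtained from definable ones by quantifiers,
suprema and infima are definable.  A definable mapping with nonempty values
has a definable selection.  A definable function of one real variable has
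one-sided limits in $[-\infty,\infty]$, including at $+\infty$.
\item In a polynomially bounded structure, a definable function
$h:[t_0,\infty)\to\RR$ either vanishes for all large $t$ or satisfies
$h(t)\sim at^{\beta}$ for some $a\ne0$ and $\beta\in\RR$.  In particular, a
bounded definable curve approaches its limit at a rate $O(t^{-\delta})$
with $\delta>0$.
\item In a polynomially bounded structure, let $(\eta,t)\mapsto h_\eta(t)$
be definable, with no $h_\eta$ vanishing for all large $t$.  Then the
exponents $\beta(\eta)$ in (D2) take only finitely many values.
\item In an o-minimal structure that is not polynomially bounded, the
exponential function is definable.
\end{enumerate}

For $\mu>0$ and $v\in H_*$, let $J_\mu(v)$ be the active component of the
unique solution $z=(x,y)$ of
\[
  0\in T(z)+(x-v,\mu y).
\]

\begin{proposition}\label{prop:extension}
Let $T$ be maximal monotone, with a zero, and definable in an o-minimal
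structure.  Then $J_\mu$ converges pointwise as $\mu\downarrow0$ to the
resolvent of a maximal monotone mapping $\overline T_*$ on $H_*$.  If
$w^k\in T(z^k)$ and
\begin{equation}\label{eq:asymptotic}
  x^k\to\bar x,\qquad w_*^k\to\bar w_*,\qquad
  (1+\norm{y^k})\norm{w^k_{**}}\to0,
\end{equation}
then $\bar w_*\in\overline T_*(\bar x)$.  In particular $\overline T_*$
extends $T_*$, and the two agree if and only if $T_*$ is maximal monotone.
\end{proposition}

\begin{proof}
Monotonicity of $T$ makes $J_\mu$ firmly nonexpansive.  Let
$\tilde w\in T(\tilde z)$, and let $z$ be the solution associated with
$v=\tilde x+\tilde w_*$.  Monotonicity gives
\[
  \norm{x-\tilde x}^2\le-\mu\norm{y-\tilde y}^2
  -\inner{\mu\tilde y+\tilde w_{**}}{y-\tilde y}
  \le\frac{\norm{\mu\tilde y+\tilde w_{**}}^2}{4\mu},
\]
and hence
\begin{equation}\label{eq:Jmu}
  2\norm{J_\mu(\tilde x+\tilde w_*)-\tilde x}
  \le\mu^{1/2}\norm{\tilde y}+\mu^{-1/2}\norm{\tilde w_{**}} .
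\end{equation}
Apply this at a zero of $T$.  By nonexpansivity, $J_\mu(v)$ stays bounded
as $\mu\downarrow0$ for each $v$, so it has a limit $J_0(v)$ by (D1).  The
mapping $J_0$ is firmly nonexpansive on $H_*$.  Therefore
$\overline T_*:=J_0^{-1}-I$ is maximal monotone.

Given \eqref{eq:asymptotic}, put
$\theta_k:=((1+\norm{y^k})\norm{w_{**}^k})^{1/2}+1/k$ and
$\mu_k:=\theta_k^2/(1+\norm{y^k})^2$.  Then $\mu_k\to0$, and
\eqref{eq:Jmu} gives $\norm{J_{\mu_k}(x^k+w_*^k)-x^k}\le\theta_k\to0$.
Thus $J_0(\bar x+\bar w_*)=\bar x$.  Constant sequences show that
$\gph T_*\subset\gph\overline T_*$.
\end{proof}

\section{The recession cone and the kernel components}\label{sec:kernel}

Throughout this section, Assumptions~\ref{ass:basic} and \ref{ass:balance}
and the normalization \eqref{eq:normal} are in force.  The mapping $T$ is
definable in a polynomially bounded o-minimal structure.  Set
\[
  K_{**}:=\set{e\in H_{**}\mid\inner{w}{e}\le0\ \ \forall\,w\in\rge T}.
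\]
This closed convex cone is shown in \cite{LRS26} to be the recession cone of
every nonempty set $\set{y\mid(w_*,0)\in T(x,y)}$.  We need only its
definition.

The numbers $\lambda_k:=\norm{B_{k,**}}$ are positive and decrease to zero.
After dropping finitely many steps, we may assume that $\lambda_0\le1$ and
that a vector $w^0\in T(z^0)$ is given.  The indices then split into
consecutive finite intervals, some possibly empty,
\[
  I_j:=\set{k\mid 4^{-j-1}<\lambda_k\le4^{-j}},\qquad j\ge0 .
\]
For $k\in I_j$ and $u\in H_{**}$, Assumption~\ref{ass:balance} gives
\begin{equation}\label{eq:scale}
  C^{-1}2^{-j}\norm{u}\le\norm{u}_{B_k}\le2^{-j}\norm{u}.
\end{equation}
Since $\norm{y}_{B_k}\le\norm{z}_{B_k}+\norm{x}_{B_0}$,
Lemma~\ref{lem:energy} and \eqref{eq:scale} imply that, for $k\in I_j$,
\begin{equation}\label{eq:crude}
  \norm{y^k}+\norm{y^{k+1}}\le C2^j,\qquad
  \norm{w_{**}^{k+1}}\le2^{-j}\norm{w^{k+1}}_{B_k^{-1}} .
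\end{equation}
The first of these bounds has to be improved.  We begin by showing that the
kernel components lie close to $K_{**}$.

\begin{lemma}\label{lem:cone}
There is $\delta>0$ such that $\dist(y^k,K_{**})\le Ct^{1-\delta}$ whenever
$t\ge\max\set{1,\norm{y^k}}$.
\end{lemma}

\begin{proof}
Let $M$ bound $\norm{x^k}$, $\norm{w^k}$ and $\inner{w^k}{z^k}$.  Let $Y$ be
the set of $y$ for which there are $x$ and $w\in T(x,y)$ with
$\norm{x}\le M$, $\norm{w}\le M$ and $\inner{w}{z}\le M$.  This set is
definable and contains $0$ and every $y^k$.

Fix $w'\in T(z')$.  Monotonicity gives
$\inner{w'}{z}\le\inner{w}{z}+\inner{w'-w}{z'}$, so $\inner{w'}{y}$ is
bounded above on $Y$.  Consequently, if $y_i\in Y$, $t_i\to\infty$ and
$y_i/t_i\to e$, then $e\in K_{**}$.  It follows that the definable function
\[
  h(t):=t^{-1}\sup\set{\dist(y,K_{**})\mid y\in Y,\ \norm{y}\le t}
  \in[0,1]
\]
tends to zero.  By (D2), $h(t)\le Ct^{-\delta}$ for $t\ge1$.
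\end{proof}

\begin{lemma}[Square summability across scales]\label{lem:l2}
There are numbers $d_j\ge2^{-j/2}$ with $\sum_jd_j^2<\infty$ such that
\begin{equation}\label{eq:l2}
  \max\set{\norm{y^k},\norm{y^{k+1}}}\le d_j2^j\quad(k\in I_j),\qquad
  \norm{P_{**}W_{m,n}}\le d_j2^{-j}\quad(m,\,n-1\in I_j).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
  q_i:=\Bigl(\sum_{k\in I_i}\bigl(\norm{z^{k+1}}_{\Delta_k}^2
       +\norm{\Delta_k}\bigr)\Bigr)^{1/2}+\sum_{k\in I_i}\eps_k,
  \qquad b_j:=\sum_{i\ge j}2^{j-i}q_i .
\]
Since $\sum_k\norm{\Delta_k}\le\tr B_0$, Lemma~\ref{lem:energy}(a) shows
that $(q_i)$ is square summable.  Hence so is its convolution $(b_j)$.

Let $u\in H_{**}$.  By telescoping and \eqref{eq:scale},
$\sum_{k\in I_i}\norm{u}_{\Delta_k}^2\le4^{-i}\norm{u}^2$.  Apply the
Cauchy--Schwarz inequality on each $I_i$.  For $m\in I_j$ and any active
iterate $x=x^l$, this gives
\begin{equation}\label{eq:tail}
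  \sum_{k\ge m}\Bigl(|\inner{\Delta_kz^{k+1}}{u}|+|\inner{\Delta_kx}{u}|
  +|\inner{r^k}{u}|\Bigr)\le Cb_j2^{-j}\norm{u}.
\end{equation}
Because $B_\infty u=0$, we have $B_mu=\sum_{k\ge m}\Delta_ku$.  Thus
\eqref{eq:tail} also gives
\begin{equation}\label{eq:cross}
  |\inner{B_mx}{u}|\le Cb_j2^{-j}\norm{u}.
\end{equation}

Now let $e\in K_{**}$.  Then $\inner{W_{m,n}}{e}\le0$, and
$|\inner{B_nz^n}{e}|\le C\norm{e}_{B_n}\to0$.  Letting $n\to\infty$ in
\eqref{eq:W} and using \eqref{eq:tail}, we obtain
$\inner{B_mz^m}{e}\le Cb_j2^{-j}\norm{e}$.  Starting the sum at $m+1$ gives
the same bound for $B_mz^{m+1}=B_{m+1}z^{m+1}+\Delta_mz^{m+1}$.  In view of
\eqref{eq:cross},
\[
  \inner{B_my}{e}\le Cb_j2^{-j}\norm{e}
  \qquad\text{for }y\in\set{y^m,y^{m+1}}.
\]
Choose $e$ to be the projection of $y$ onto $K_{**}$.  Then
$\norm{e}\le\norm{y}$.  Also $\norm{y-e}\le C2^{j(1-\delta)}$, by
\eqref{eq:crude} and Lemma~\ref{lem:cone}.  Therefore
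\[
  C^{-1}4^{-j}\norm{y}^2\le\inner{B_my}{e}+\inner{B_my}{y-e}
  \le C(b_j+2^{-\delta j})2^{-j}\norm{y},
\]
so that $\norm{y}\le C(b_j+2^{-\delta j})2^j$.

Finally, let $m,n-1\in I_j$, and write \eqref{eq:W} as
\[
  W_{m,n}=B_mz^m-B_{n-1}z^n-\sum_{k=m}^{n-2}\Delta_kz^{k+1}
  +\sum_{k=m}^{n-1}r^k .
\]
Pair this with $u\in H_{**}$.  The estimates \eqref{eq:scale},
\eqref{eq:tail} and \eqref{eq:cross}, together with the bound just obtained
for $y^m$ and $y^n$, give
$\norm{P_{**}W_{m,n}}\le C(b_j+2^{-\delta j})2^{-j}$.  So
$d_j:=C(b_j+2^{-\delta j})+2^{-j/2}$ has the required properties.
\end{proof}

Put
\[
  R_j:=d_j2^j\ge2^{j/2},\qquad R(k):=R_j\quad(k\in I_j).
\]
Then $\norm{y^{k+1}}\le R(k)$ and $R(k)\to\infty$.  The next lemma lets us
compare the iterates with graph points that move to infinity on this scale.

\begin{lemma}[Comparison with a definable curve]\label{lem:compare}
Let $R\mapsto(\tilde z(R),\tilde w(R))\in\gph T$ be a definable curve,
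defined for large $R$, with $\tilde x(R)$ bounded and
$\norm{\tilde y(R)}=O(R)$.  Put
$\tilde x_\infty:=\lim_{R\to\infty}\tilde x(R)$.  Then there are numbers
$\omega_m\to0$ such that, for all large $m$ and all $n>m$,
\begin{equation}\label{eq:compare}
  \inner{B_\infty(x^m-x^n)}{\tilde x_\infty}
  \le\omega_m+\sum_{k=m}^{n-1}c_k
  \inner{\tilde w(R(k))}{\tilde z(R(k))-z^{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity,
\[
  c_k\inner{w^{k+1}}{\tilde z(R(k))}
  \le a_k+c_k\inner{\tilde w(R(k))}{\tilde z(R(k))-z^{k+1}} .
\]
Sum over $m\le k<n$.  Let $W^j$ be the sum of $c_kw^{k+1}$ over those $k$
in this range that belong to $I_j$.  The left side becomes
\[
  \inner{W_{m,n}}{\tilde x_\infty}
  +\sum_j\inner{W^j}{\tilde x(R_j)-\tilde x_\infty}
  +\sum_j\inner{W^j}{\tilde y(R_j)} .
\]
The vectors $W^j$ are bounded by Lemma~\ref{lem:energy}(c).  By (D2),
$\norm{\tilde x(R_j)-\tilde x_\infty}\le C2^{-\delta'j}$ for some
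$\delta'>0$.  By \eqref{eq:l2}, $|\inner{W^j}{\tilde y(R_j)}|\le Cd_j^2$.
Hence both sums over $j$ are bounded by tails of convergent series, and
these tails tend to zero as $m\to\infty$.  The same is true of
$\sum_{k\ge m}a_k$.  Lemma~\ref{lem:energy}(c) completes the proof.
\end{proof}

\section{Convergence without implementability}\label{sec:convergence}

\subsection{Active convergence}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:balance} hold.  Let $T$ be
semialgebraic or, more generally, definable in a polynomially bounded
o-minimal structure.  Then every sequence satisfying \eqref{eq:ppa} has
\[
  z_*^k\to\bar z_*\in\zer\overline T_* .
\]
Moreover, $w^k\to0$, $\norm{z_{**}^k}_{B_k}\to0$, and
$(1+\norm{z_{**}^k})\norm{w_{**}^k}\to0$.
\end{theorem}

\begin{proof}
The last three assertions follow from Lemma~\ref{lem:energy},
\eqref{eq:l2} and \eqref{eq:crude}, and they are unaffected by translation.
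By Proposition~\ref{prop:extension}, every cluster point of $x^k$ is then a
zero of $\overline T_*$.  It remains to show that there is only one.

Choose a cluster point $p$ for which $\norm{p}_{B_\infty}$ is largest.  Any
cluster point $p'$ satisfies
\begin{equation}\label{eq:maxnorm}
  \norm{p-p'}_{B_\infty}^2
  =\norm{p'}_{B_\infty}^2-\norm{p}_{B_\infty}^2+2\inner{B_\infty(p-p')}{p}
  \le2\inner{B_\infty(p-p')}{p}.
\end{equation}
If $p\in\cl(\zer T_*)$, then \eqref{eq:orth} and \eqref{eq:maxnorm} give
$p'=p$.  We may therefore assume that $\dist(p,\zer T_*)>0$.

\emph{Step 1: the residual exponent.}  For $0<\eta<\dist(p,\zer T_*)$ and
$t\ge1$, set
\[
  g_\eta(t):=\inf\set{\norm{w_*}+t\norm{w_{**}}\mid
  w\in T(x,y),\ \norm{x-p}\le\eta,\ \norm{y}\le t}.
\]
Since $p$ is a cluster point, $g_\eta(t)$ is finite for large $t$.  When
finite, the infimum is attained because $\gph T$ is closed.  It is then
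positive, by the restriction on $\eta$.

Along a subsequence with $x^{k+1}\to p$, the bounds \eqref{eq:crude} give
$g_\eta(C2^j)\to0$, where $k\in I_j$.  Hence $g_\eta(t)\to0$ as
$t\to\infty$, by (D1).  Facts (D2) and (D3), applied to
$\min\set{g_\eta,1}$, now yield
\[
  g_\eta(t)\sim a(\eta)t^{-\gamma(\eta)},\qquad a(\eta)>0,\quad
  \gamma(\eta)>0,
\]
where $\gamma(\eta)$ takes finitely many values.  It is nondecreasing in
$\eta$, because $g_\eta$ is nonincreasing in $\eta$.  So there are
$\eta_1>0$ and $\gamma>0$ with
\begin{equation}\label{eq:power}
  g_\eta(t)\sim a(\eta)t^{-\gamma}\qquad\text{for every }\eta\in(0,\eta_1].
\end{equation}

\emph{Step 2: excursions.}  Suppose that there is a cluster point other
than $p$.  Fix $\eta\le\eta_1$ smaller than its distance from $p$.  Choose
$m_i\to\infty$ with $x^{m_i}\to p$ and $\norm{x^{m_i}-p}\le\eta/2$.  Let
$n_i$ be the largest index such that
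\[
  \norm{x^k-p}\le\eta/2\qquad\text{for }m_i\le k\le n_i .
\]
It is finite by the choice of $\eta$.  Since $x^{k+1}-x^k\to0$, we can pass
to a subsequence along which $n_i>m_i$ and
\[
  x^{n_i}\to p',\qquad\norm{p'-p}=\eta/2 .
\]
We measure the duration of the $i$th excursion by
\[
  \sigma_i:=\sum_{k=m_i}^{n_i-1}c_kR(k)^{-\gamma}.
\]

\emph{Step 3: the durations are bounded.}  For large $R$, put
\[
  Q_R:=\eta^{-2}P_*+(2R)^{-2}P_{**},\qquad
  h(R):=\frac{g_\eta(2R)}{2(1+\eta^{-1})}>0 .
\]
By Minty's theorem there is a unique $\hat z=\hat z(R)$ with
\[
  \hat w(R):=-h(R)Q_R(\hat z-p)\in T(\hat z).
\]
This curve is definable.  Write $N:=\norm{\hat z-p}_{Q_R}$.  Since
$0\in T(0)$, we have $\inner{\hat w}{\hat z}\ge0$, which gives
$N\le\norm{p}_{Q_R}=\norm{p}/\eta$.  Thus $\hat x(R)$ is bounded and
$\norm{\hat y(R)}=O(R)$.

We claim that $N>1$.  Otherwise $\norm{\hat x-p}\le\eta$ and
$\norm{\hat y}\le2R$, and
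\[
  g_\eta(2R)\le\norm{\hat w_*}+2R\norm{\hat w_{**}}
  \le(\eta^{-1}+1)h(R)=\tfrac12g_\eta(2R),
\]
which is impossible.

For $m_i\le k<n_i$ and $R=R(k)$, we have $\norm{x^{k+1}-p}\le\eta/2$ and
$\norm{y^{k+1}}\le R$.  Hence $\norm{z^{k+1}-p}_{Q_R}\le2^{-1/2}<3/4$, and
\[
  \inner{\hat w(R)}{\hat z(R)-z^{k+1}}
  \le-h(R)N\bigl(N-\tfrac34\bigr)\le-\tfrac14h(R).
\]
Apply Lemma~\ref{lem:compare} to this curve.  The left side of
\eqref{eq:compare} is bounded, so $\sum_{k=m_i}^{n_i-1}c_kh(R(k))$ is
bounded for large $i$.  By \eqref{eq:power}, $h(R)\ge C^{-1}R^{-\gamma}$
for large $R$.  Therefore
\begin{equation}\label{eq:duration}
  L:=\limsup_{i\to\infty}\sigma_i<\infty .
\end{equation}

\emph{Step 4: the iterates cannot leave in bounded time.}  Fix
$\eta'\in(0,\eta]$.  By (D1), there is a definable curve
$(\tilde z(t),\tilde w(t))$ that attains the infimum defining
$g_{\eta'}(t)$ for large $t$.  Its active limit $\tilde x_\infty$ satisfies
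$\norm{\tilde x_\infty-p}\le\eta'$.

Fix $s\ge1$.  The curve $R\mapsto(\tilde z(sR),\tilde w(sR))$ meets the
hypotheses of Lemma~\ref{lem:compare} and has the same active limit.  For
large $i$, for $m_i\le k<n_i$ and for $R=R(k)$, \eqref{eq:power} gives
\[
\begin{aligned}
  \inner{\tilde w(sR)}{\tilde z(sR)-z^{k+1}}
  &\le2\eta\norm{\tilde w_*(sR)}+2sR\norm{\tilde w_{**}(sR)}\\
  &\le2(1+\eta)\,g_{\eta'}(sR)
  \le4(1+\eta)\,a(\eta')\,s^{-\gamma}R^{-\gamma}.
\end{aligned}
\]
Use \eqref{eq:compare} with $m=m_i$ and $n=n_i$, and let $i\to\infty$.  By
\eqref{eq:duration},
\[
  \inner{B_\infty(p-p')}{\tilde x_\infty}
  \le4(1+\eta)\,a(\eta')\,L\,s^{-\gamma}.
\]
None of $p'$, $L$ and $\tilde x_\infty$ depends on $s$.  Letting
$s\to\infty$ and then $\eta'\downarrow0$, we obtain
$\inner{B_\infty(p-p')}{p}\le0$.  Now \eqref{eq:maxnorm} forces $p'=p$,
which contradicts $\norm{p'-p}=\eta/2$.
\end{proof}

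\subsection{Recovery of a full solution}

If the weights vanish quickly and $T_*$ is not maximal, the limit in
Theorem~\ref{thm:main} can lie outside $\zer T_*$.  The extension
$\overline T_*$ is thus needed in the statement.

\begin{example}\label{ex:soc}
On $\RR^2$, let $T=\partial f$, where $f(x,y)=x^2/(2y)$ for $y\ge2$ and
$f(x,y)=+\infty$ otherwise.  The epigraph of $f$ is second-order cone
representable.  With $x$ as the active variable, $\gph T_*=\set{(0,0)}$, so
no semidefinite step is solvable from a point with $x\ne0$.  For $c_k=1$,
$B_k=\operatorname{diag}(1,4^{-k})$ and $z^0=(1,3)$, the exact iterates
satisfy $x^k\to\bar x>0$ and $f(z^k)\to0=\min f$.
\end{example}

\begin{proof}[{\bf Detail}]
The second component of a subgradient is $-x^2/(2y^2)+\nu$, where
$\nu\le0$, and $\nu=0$ if $y>2$.  This gives $T_*$, and it shows that $y^k$
is nondecreasing.  The steps are therefore
\[
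  x^{k+1}=\frac{x^k}{1+1/y^{k+1}}\ge\Bigl(\frac23\Bigr)^{k+1},\qquad
  (y^{k+1})^2(y^{k+1}-y^k)=\frac{4^k(x^{k+1})^2}{2}
  \ge\frac29\Bigl(\frac{16}{9}\Bigr)^k .
\]
So $y^k$ grows at least geometrically.  Hence $\sum_k1/y^k<\infty$, and the
assertions follow.
\end{proof}

Slowly vanishing weights exclude this behavior.  They also make the kernel
components converge, even when the solution set is unbounded.
Assumption~\ref{ass:balance} is not needed here.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{ass:basic} hold, and let $T$ be definable in a
polynomially bounded o-minimal structure.  Suppose that the least
eigenvalue of $B_k$ is at least $k^{-o(1)}$, and that
$\sum_{i\ge k}\eps_i=O(k^{-\beta})$ for some $\beta>0$.  Then there are
$\bar z\in\zer T$ and $\delta>0$ with $\norm{z^k-\bar z}=O(k^{-\delta})$.
\end{theorem}

\begin{proof}
Put $Z:=\zer T$, and define
\[
  h(t):=\min\bigl\{1,\ \inf\set{\norm{w}\mid w\in T(z),\ \norm{z}\le t,\
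  \dist(z,Z)\ge1/t}\bigr\}.
\]
This function is definable, and it is positive because $\gph T$ is closed.
By (D2), there is $N\ge1$ with $h(t)\ge t^{-N}$ for large $t$.

Lemma~\ref{lem:energy} gives $\norm{z^k}\le k^{o(1)}$.  It also gives
indices $k_j\in(2^j,2^{j+1}]$ with $\norm{w^{k_j}}\le C2^{-j/2}$.  Take
$t=2^{j/(4N)}$.  For large $j$, we have $\norm{z^{k_j}}\le t$ and
$\norm{w^{k_j}}<h(t)$.  Hence there is $u^j\in Z$ with
$\norm{z^{k_j}-u^j}<2^{-j/(4N)}$.

The estimate \eqref{eq:fejer} holds with any zero of $T$ as origin, so
\[
  \norm{z^k-u^j}_{B_k}\le C\bigl(2^{-j/(4N)}+2^{-\beta j}\bigr)
  \qquad(k\ge k_j).
\]
Fix a positive $\delta<\min\set{1/(4N),\beta}$.  The eigenvalue bound then
gives $\norm{z^k-u^j}\le2^{-\delta j}$ for $k_j\le k\le k_{j+1}$ and large
$j$.  In particular $\norm{u^{j+1}-u^j}\le C2^{-\delta j}$.  So $u^j$
converges to some $\bar z\in Z$, and the stated rate follows.
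\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

In this section $H_*=\RR^2$, and $J$ denotes rotation by $\pi/2$.

\subsection{Polynomial boundedness}

\begin{theorem}\label{thm:dichotomy}
For an o-minimal structure on the real field, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The structure is polynomially bounded.
\item For every definable $T$, every sequence satisfying \eqref{eq:ppa}
under Assumptions~\ref{ass:basic} and \ref{ass:balance} has convergent
active components.
\item For every definable maximal monotone $T$ on $\RR^3$ with a zero,
every exact PPA sequence with $c_k=1$ and
$B_k=\operatorname{diag}(1,1,4^{-k})$ has convergent active components.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b), and (c) is a special
case of (b).  Suppose that (a) fails.  By (D4), the logarithm is definable.
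On $\Omega:=\RR^2\times[\exp(3),\infty)$, define
\[
  F(x,y):=\Bigl(\frac{x}{\ell^2}+\frac{Jx}{2\ell},\
  -\frac{\norm{x}^2}{2y\ell^2}\Bigr),\qquad \ell:=\log y .
\]
For a direction $d=(h,y\nu)$, differentiation gives
\[
  \ell^2\inner{F'(x,y)d}{d}
  =\norm{h}^2-\nu\inner{bx+\tfrac12Jx}{h}+\tfrac12b\nu^2\norm{x}^2,
  \qquad b:=1+\frac2\ell .
\]
Since $1<b\le5/3$, we have $b^2+\frac14\le2b$, so this quadratic form is
nonnegative.  Thus $F$ is continuous and monotone on $\Omega$.  The mapping
$T:=F+N_\Omega$ is then maximal monotone \cite[Example~12.48]{RW98}.  It is
definable, and every point of $\Omega$ with $x=0$ is a zero.

Start from $\norm{x^0}=1$ and $y^0>\exp(3)$.  The last component of each
element of $T(x,y)$ is nonpositive.  So $y^k$ is nondecreasing, and the
normal cone is never active.  Identify $\RR^2$ with $\mathbb C$ and put
$\ell_k:=\log y^k$.  The steps read
\[
  x^{k+1}=\frac{x^k}{1+\ell_{k+1}^{-2}+\mathrm i/(2\ell_{k+1})},\qquad
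  y^{k+1}(y^{k+1}-y^k)=\frac{4^k\norm{x^{k+1}}^2}{2\ell_{k+1}^2}.
\]
The squared modulus of the first denominator lies in $[1,2]$, so
$2^{-k}\le\norm{x^k}^2\le1$.  The second equation then gives
\[
  (y^{k+1})^2-(y^k)^2\le4^k,\qquad (y^{k+1}\ell_{k+1})^2\ge2^{k-2}.
\]
Hence $C^{-1}k\le\ell_k\le Ck$ for $k\ge1$.  The squared moduli of the
denominators are thus $1+O(k^{-2})$, and $\norm{x^k}$ has a positive limit.
Their arguments are positive and of exact order $1/k$.  Therefore $x^k$
accumulates at every point of a circle, and (c) fails.
\end{proof}

\begin{remark}
In this example $\norm{w^k_{**}}=O(2^{-k})$, by \eqref{eq:crude}.  The
iterates are therefore semidefinite proximal steps whose kernel residuals
decay geometrically.  Such accuracy alone does not ensure convergence once
implementability is lost.
\end{remark}

\subsection{Balanced kernel weights}

\begin{theorem}\label{thm:balance}
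There is a semialgebraic maximal monotone mapping $T$ on
$\RR^2\times\RR^3$, with a zero, that has the following property.  Let
$\kappa:(0,1]\to[1,\infty)$ be any function with $\kappa(\lambda)\to\infty$
as $\lambda\downarrow0$.  Then there are positive definite matrices
$D_0\succeq D_1\succeq\cdots$ with
\[
  D_k\to0,\qquad \cond D_k\le\kappa(\norm{D_k}),
\]
such that an exact PPA sequence with $c_k=1$ and $B_k=I\oplus D_k$ has
active components that accumulate at every point of a circle.
\end{theorem}

\begin{proof}
For $0<t\le1$, put
\[
  e(t):=(1,t,t^2),\qquad m(t):=\bigl(1+t^2/4,\,-2/t,\,1/t^2\bigr),
\]
so that $\inner{m(t)}{e(t')}=(1-t'/t)^2+t^2/4$.  Let $\Gamma$ consist of
$(0,0)$ and all pairs
\[
  z=\bigl(x,\,Re(t)\bigr),\quad w=\bigl(t^2x+tJx,\,-m(t)/R\bigr),
  \qquad \tfrac12\le\norm{x}\le1,\quad 0<t\le1,\quad R>0 .
\]

We check that $\Gamma$ is monotone.  First,
$\inner{w}{z}=t^2(\norm{x}^2-\frac14)\ge0$.  Next take two such pairs, with
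$d:=t-t'\ge0$.  For the active components,
\[
  \inner{w_*-w_*'}{x-x'}\ge t^2\norm{x-x'}^2-\sqrt5\,d\norm{x-x'}
  \ge-\frac{5d^2}{4t^2}.
\]
For the kernel components, the arithmetic--geometric mean inequality and
the Cauchy--Schwarz inequality give
\[
\begin{aligned}
  \inner{w_{**}-w'_{**}}{y-y'}
  &=\frac{R'}{R}\Bigl(\frac{d^2}{t^2}+\frac{t^2}{4}\Bigr)
   +\frac{R}{R'}\Bigl(\frac{d^2}{t'^2}+\frac{t'^2}{4}\Bigr)
   -\frac{t^2+t'^2}{4}\\
  &\ge\frac{2d^2}{tt'}+\frac{tt'}{2}-\frac{t^2+t'^2}{4}
  \ \ge\ \frac{7d^2}{4t^2}.
\end{aligned}
\]
The sum of the two is nonnegative, as required.

It follows that $z+w\mapsto z-w$, for $(z,w)\in\Gamma$, is a semialgebraic
nonexpansive mapping on a subset of $\RR^5$.  By the definable Kirszbraun
theorem \cite[Theorem~A]{AF11}, every such mapping has a semialgebraic
nonexpansive extension to $\RR^5$.  Through Minty's parametrization, this
extension defines a semialgebraic maximal monotone $T$ with
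$\Gamma\subset\gph T$.  In particular $0\in T(0)$.

Let $t_k:=1/(k+3)$ and $\norm{x^0}=1$, and set
\[
  x^{k+1}:=\bigl((1+t_{k+1}^2)I+t_{k+1}J\bigr)^{-1}x^k .
\]
We have $(1+t^2)^2+t^2\le\exp(3t^2)$ and $\sum_{k\ge1}t_k^2\le1/3$.  Hence
$1\ge\norm{x^k}^2\ge\exp(-1)>1/4$.  The norms decrease, and the rotation
angles have one sign and exact order $1/k$.  So $x^k$ accumulates at every
point of a circle.

It remains to choose $y^k$ and $D_k$.  Start with $y^0=0$.  Given $y^k$,
write $e=e(t_{k+1})$ and $m=m(t_{k+1})$, viewed as columns.  For large $R$,
set
\[
  y^{k+1}:=Re,\qquad s:=\frac{y^{k+1}-y^k}{R},\qquad
  D_k:=\frac1{R^2}\Bigl(\frac{mm^{\mathsf T}}{\inner{m}{s}}
       +I-\frac{ss^{\mathsf T}}{\norm{s}^2}\Bigr).
\]
This is the BFGS secant formula, and it gives $D_k(y^{k+1}-y^k)=m/R$.  As
$R\to\infty$, we have $s\to e$, where $\inner{m}{e}>0$.  Thus $R^2D_k$
tends to a positive definite matrix.  So $\norm{D_k}\to0$ while $\cond D_k$
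stays bounded.  We can therefore fix $R$ so large that
\[
  D_k\succ0,\qquad \norm{D_k}\le\frac1{k+1},\qquad
  \cond D_k\le\kappa(\norm{D_k}),
\]
and, if $k\ge1$, $D_k\preceq D_{k-1}$.  By construction
$(z^{k+1},B_k(z^k-z^{k+1}))\in\Gamma$ for every $k$.  Hence $z^k$ is an
exact PPA sequence for $T$.
\end{proof}

\section{Progressive decoupling with arbitrary brackets}\label{sec:pda}

Let $\mathcal M:\HH\To\HH$ be maximal monotone and let $S$ be a subspace.
The linkage problem asks for
\begin{equation}\label{eq:linkage}
  (\bar u,\bar v)\in S\times S^\perp\quad\text{with}\quad
  \bar v\in\mathcal M(\bar u).
\end{equation}
Its solutions correspond, through $\bar z=\bar u+\bar v$, to the zeros of
Spingarn's partial inverse $\mathcal A$ \cite{Spi83}.  This is the maximal
monotone mapping with graph
\[
  \set{(P_Su+P_{S^\perp}v,\ P_Sv+P_{S^\perp}u)\mid v\in\mathcal M(u)}.
\]
Progressive decoupling \cite{Rock19} is the PPA for $\mathcal A$.

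The semidefinite version in \cite{LRS26} selects \emph{brackets}
$S_0\subset S\subset S_1$.  It leaves $K_0:=S\cap S_0^\perp$ and
$K_1:=S^\perp\cap S_1$ unregularized, so that $H_*=S_0\oplus S_1^\perp$ and
$H_{**}=K_0\oplus K_1$.  Its implementability for all brackets is
established there for solvable piecewise polyhedral problems.

Assume that $H_{**}\ne\{0\}$.  Fix self-adjoint positive definite operators
$A$ on $S_0$ and $E$ on $S_1^\perp$, and positive numbers
$\lambda_k\downarrow0$.  Put
\[
  G_k:=AP_{S_0}+\lambda_kP_{K_0},\qquad
  E_k:=\lambda_k^{-1}P_{K_1}+EP_{S_1^\perp}.
\]
Given $(u^k,v^k)\in S\times S^\perp$, find the unique $\hat u^{k+1}$ with
\begin{equation}\label{eq:pda}
  \hat v^{k+1}:=v^k-c_k^{-1}G_k(P_S\hat u^{k+1}-u^k)
  -c_kE_kP_{S^\perp}\hat u^{k+1}\in\mathcal M(\hat u^{k+1}),
\end{equation}
and set $u^{k+1}:=P_S\hat u^{k+1}$ and $v^{k+1}:=P_{S^\perp}\hat v^{k+1}$.
In comparison with the bracketed step of \cite{LRS26}, a small proximal
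term is added on $K_0$.  The constraint $P_{K_1}\hat u=0$ is replaced by an
augmented Lagrangian term with a large penalty.

\begin{corollary}\label{cor:pda}
Let $\mathcal M$ be semialgebraic, let \eqref{eq:linkage} have a solution,
and let $\inf_kc_k>0$.  For any such brackets and any sequence
$\lambda_k\downarrow0$, the sequences $P_{S_0}u^k$ and $P_{S_1^\perp}v^k$
converge, and
\[
  P_{S^\perp}\hat u^k\to0,\qquad P_S\hat v^k\to0 .
\]
The sum of the two limits is a zero of $\overline{\mathcal A}_*$.  If
$\lambda_k\ge k^{-o(1)}$, then $(u^k,v^k)$ converges to a solution of
\eqref{eq:linkage}.
\end{corollary}

\begin{proof}
Set $z^k:=u^k+v^k$ and $w^k:=P_S\hat v^k+P_{S^\perp}\hat u^k$.  Projecting
\eqref{eq:pda} onto $S$ and $S^\perp$ shows that it is equivalent to
\eqref{eq:ppa} with $T=\mathcal A$, $r^k=0$ and
\[
  B_k=AP_{S_0}+E^{-1}P_{S_1^\perp}+\lambda_kP_{**}.
\]
The mapping $\mathcal A$ is semialgebraic, so Theorems~\ref{thm:main} and
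\ref{thm:slow} apply.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Maximality of the projected mapping decides whether exact semidefinite
steps exist.  For semialgebraic mappings, it is not needed for convergence
of the active iterates once the kernel carries balanced vanishing weights.
The reason is that the attainable residuals decay like a power of the
distance travelled along the kernel.  Among o-minimal structures, the
polynomially bounded ones are exactly those in which this convergence is
guaranteed.

Two questions are left open.  Theorem~\ref{thm:main} gives no rate of
convergence.  Also, the construction in Theorem~\ref{thm:balance} uses
nondiagonal metrics.  We do not know whether Assumption~\ref{ass:balance}
can be dropped for diagonal metrics whose entries vanish at different
speeds.

\end{document}
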